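# Adaptive Inference in Location-Scale Time-Series without Local Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many time-series models the parameters of the conditional mean and variance can be estimated equally well whether or not the innovation density $g$ is known, provided the innovations carry a free location and scale. The usual proofs rest on a quadratic expansion of the log-likelihood. We show that no expansion is needed. We study univariate location-scale models with i.i.d. innovations. Of the dynamics we only assume that conditional location and scale can be forecast within observable margins whose squares sum to at most $n^{1/40}$. If $g$ has finite Fisher information, an estimated likelihood reproduces the true local likelihood ratios, up to a relabelling of location and scale. If the sum is $n^{o(1)}$ and $g$ also satisfies a mild smoothness and tail condition, the likelihood, integrated over location and scale, factorizes in $L_1$ into a statistic and a factor free of the parameter. One estimated likelihood then attains asymptotically the Bayes risk available with $g$ known, for all priors and all bounded losses.

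We construct the forecasts for ARMA($p,q$)-GARCH(1,1) models with invertible recursions, compact parameter set, and innovations with a fractional moment. Skewness, unidentified parameters, and explosive volatility are allowed. So are autoregressive unit roots, except on the stationarity boundary of the GARCH part.

Keywords: adaptivity, semiparametrics, likelihood factorization, nonregular models, ARMA-GARCH.

## 1 Introduction.

Models for financial time-series specify the conditional location and scale in detail, while little is known about the shape of the innovations. A basic question is what this ignorance costs. In regular models it often costs nothing asymptotically. This adaptivity was established by Stone (1975) and Bickel (1982) for i.i.d. data, by Kreiss (1987) for ARMA, and by Linton (1993) for ARCH. Drost and Klaassen (1997) [DK(1997) from now on] obtained it for stationary GARCH models. Their device is to give the innovations a free location and scale $\eta=(\mu,\sigma)$, which is unknown also to the statistician who knows the shape $g$. In their conclusions they expect adaptivity to extend to other models with time dependent mean and variance, in particular to ARMA with GARCH errors.

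The general theorems of Drost, Klaassen, and Werker (1997) and Koul and Schick (1997) require local asymptotic normality (LAN). Already the ARMA-GARCH family contains many points where the standard theory breaks down. There are autoregressions with infinite variance [Davis, Knight, and Liu (1992)], nearly cancelling roots [Andrews and Cheng (2012)], a GARCH coefficient that is unidentified without ARCH effects [Andrews (2001)], and unit roots.

Several nonstandard situations have been treated through their own limit experiments. Jeganathan (1995) studies locally asymptotically quadratic likelihoods. Ling and McAleer (2003), whose work is closest to our application, construct adaptive estimators for ARMA-GARCH models with unit roots and symmetric innovations. Jansson (2008) and Zhou, van den Akker, and Werker (2019) derive semiparametric power envelopes for unit root tests. Francq and Zakoïan (2013) prove LAN for nonstationary GARCH(1,1). Lee (2024) obtains optimal tests under LAN with singular information. For ARMA-GARCH with only a fractional moment, Zhu and Ling (2011) give asymptotically normal self-weighted estimators, which are not designed to be efficient. The semiparametric posterior limits of Bickel and Kleijn (2012) and Kleijn and Knapik (2012) also start from a local expansion.

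We show that adaptivity in the sense of DK(1997) has an explanation that involves no limit experiment. Under the conditions below, the density of the observations satisfies
$$p^g_{\nu,\eta}(y)\approx H(y)\,p^{\hat f}_{\nu,\eta\circ A}(y)\qquad\text{in }L_1 .$$
Here $\nu$ is the parameter of interest and $\hat f$ is an estimator of $g$. The function $H$ and the affine map $A$ depend on $g$ but not on $(\nu,\eta)$. So $g$ only contributes an irrelevant factor and a relabelling of $\eta$. We need no stationarity, identifiability, differentiability in $\nu$, or rate of estimation for $\nu$. The one assumption on the dynamics is that conditional location and scale can be forecast within observable and sufficiently narrow margins.

The paper is arranged as follows. Section 2 contains the Factorization Theorem. Its consequence for local likelihood ratios holds for every $g$ with finite Fisher information. In Section 3, under a slightly stronger condition on $g$, we obtain a global likelihood for $\nu$ and procedures that are adaptive in terms of risk averaged over an arbitrary prior. In Section 4 we construct the forecasts for a large class of models, including ARMA-GARCH. Section 5 concludes. The proofs are in the Appendix.

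Some of our tools are borrowed. The use of one-step forecasts is in the spirit of Dawid (1984). The link between Cauchy likelihoods and hyperbolic geometry is found in Douady and Earle (1986) and McCullagh (1996). Rounding to a randomly shifted grid, a relative of Le Cam's discretization, is taken from Impagliazzo, Lei, Pitassi, and Sorrell (2022). The counting argument for Theorem 4.1 is that of Russo and Van Roy (2013).

## 2 Factorization Theorem.

Let $\varepsilon_1,\varepsilon_2,\ldots$ be i.i.d. with density $g$. We observe $y=(y_1,\ldots,y_n)$, where
$$y_t=m_t(\nu)+s_t(\nu)\{\mu+\sigma\varepsilon_t\}. \tag{2.1}$$
The parameter $\nu$ ranges over a measurable space $N$. The functions $m_t$ and $s_t>0$ are known and measurable in $(\nu,y_1,\ldots,y_{t-1})$. Both $N$ and these functions may depend on $n$, while $g$ is fixed. A function of $y_1,\ldots,y_{t-1}$ is called predictable.

We identify $\eta=(\mu,\sigma)$, $\sigma>0$, with the map $x\mapsto\mu+\sigma x$. These maps form a group $\mathbb A$. We give it the hyperbolic distance $d$, with line element $(d\mu^2+d\sigma^2)^{1/2}/\sigma$. This distance is left invariant. Write $|a|=d(a,\mathrm{id})$.

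With $\theta=(\nu,\eta)$, equation (2.1) reads $y_t=T_t(\theta)(\varepsilon_t)$ for a predictable $T_t(\theta)\in\mathbb A$. Put $\theta a=(\nu,\eta\circ a)$, so that $d(T_t(\theta a),T_t(\theta))=|a|$. For any function $f\ge0$ define
$$p^f_\theta(y)=\prod_{t=1}^n\frac{f(T_t(\theta)^{-1}y_t)}{\sigma s_t(\nu)} .$$
Then $p^g_\theta$ is the density of the law $P_\theta$ of $y$. The true parameter lies in a set $\Theta_n\subset N\times\mathbb A$. Introduce the location-scale score of $f$ and that of the Cauchy density,
$$\psi_f(x)=-\begin{pmatrix}f'/f(x)\\ 1+xf'/f(x)\end{pmatrix},\qquad \chi(x)=\frac1{1+x^2}\begin{pmatrix}2x\\ x^2-1\end{pmatrix}.$$

**ASSUMPTION A** The density $g$ is absolutely continuous, $E|\psi_g(\varepsilon)|^2<\infty$, and $E\chi(\varepsilon)=0$.

The last equation only defines location zero and scale one. Every continuous law satisfies it after a unique increasing affine transformation [Douady and Earle (1986)].

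A *band of size* $K$ is a predictable sequence $\mathcal B=(B_t,w_t)_{t\le n}$ with $B_t\in\mathbb A$, $w_t\ge0$, and $\sum_tw_t^2\le K$ for all $y$. We write $\theta\in\mathcal B$ for the event
$$d(T_t(\theta),B_t)\le w_t,\qquad t=1,\ldots,n .$$

**ASSUMPTION B** A band $\mathcal B$ of size $K_n$ is given, not depending on $\theta$ or $g$, such that $1\le K_n\le n^{1/40}$ for large $n$ and $\sup_{\theta\in\Theta_n}P_\theta(\theta\notin\mathcal B)\to0$.

This replaces both LAN and the existence of a preliminary $\sqrt n$-consistent estimator. It concerns forecasts rather than parameters.

Some statements need a rate in the approximation of $g$. Let $u(x)=\operatorname{arsinh}x$. For a function $h$ put $\tilde h(u)=h(\sinh u)(\cosh u)^{1/2}$, which preserves the norm $\|\cdot\|$ of $L_2(\mathbb R)$. With $r=\sqrt g$, Assumption A implies $\tilde r'\in L_2$. Define
$$\Omega(z)=z+P(|u(\varepsilon)|>1/z)+\inf_{\varphi}\{\|\tilde r'-\varphi\|+z\,\mathrm{TV}(\varphi)\},$$
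where $\varphi$ runs through the square integrable functions of finite total variation $\mathrm{TV}(\varphi)$. Assumption A alone gives $\Omega(z)\to0$ as $z\downarrow0$.

**ASSUMPTION C** For some $c>0$, $\Omega(z)=O(z^c)$ as $z\downarrow0$.

It suffices that $\tilde r'$ has bounded variation and that $\log(1+|\varepsilon|)$ has a moment of some positive order. This covers the Cauchy law and all eight laws in the simulations of DK(1997).

We estimate $g$ from the forecast residuals $\hat\varepsilon_t=B_t^{-1}y_t$. Let $V=(V_1,V_2)$ be uniform on the unit square and independent of the data. Put
$$\delta=n^{-1/60},\qquad \tau=(K_n/n)^{1/2}\log n,\qquad M(x)=(1,x)^\top\chi'(x)^\top .$$

- **Histogram.** For $k\in\mathbb Z$ let $\hat p_k$ be the fraction of the $u(\hat\varepsilon_t)$ in $[k\delta^3,(k+1)\delta^3)$, and let $\hat c_k=(\hat p_k/\delta^3)^{1/2}$. Round $\hat c_k\vee\delta$ upward to the grid $\delta^6(\mathbb Z+V_1)$. Interpolate these values linearly between the knots $k\delta^3$. Define $\hat f_0$ by taking this interpolant as the tilde transform of $\hat f_0^{1/2}$.
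- **Centering.** Round the coordinates of $\{\sum_tM(\hat\varepsilon_t)\}^{-1}\sum_t\psi_{\hat f_0}(\hat\varepsilon_t)$ upward to the grid $\tau(\mathbb Z+V_2)$. Call the result $\hat\lambda$, with $\hat\lambda=0$ if the matrix is singular. Put $\hat f=\hat f_0\exp(\hat\lambda^\top\chi)$.

The tails of $\hat f$ are of order $\delta^2/|x|$, so $\hat f$ is not integrable. This does no harm. Probabilities and expectations below include $V$.

**Theorem 2.1 (Factorization)** *Suppose that Assumptions* A *and* B *hold. There are numbers $e_n\to0$ and a constant $C$, depending on $g$ only, with the following property. For large $n$ and each value of $V$ there are a nonrandom $A_n\in\mathbb A$ and a set $E_n\subset\mathbb R^n$, both free of $\theta$, with*
$$|A_n|\le C\tau,\qquad \sup_{\theta\in\Theta_n}P_\theta(y\notin E_n)\to0 .$$
*For every band $\mathcal B'$ of size $K'\in[1,1/e_n]$ there is a function $H\ge0$, free of $\theta$, such that for all $\theta\in N\times\mathbb A$,*
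$$\int_{E_n}\big|p^g_\theta-H\,p^{\hat f}_{\theta A_n}\big|\,1_{\{\theta\in\mathcal B'\}}\,dy\le e_nK'. \tag{2.2}$$
*Under Assumption* C *one may take $e_n=O(n^{-c})$ for some $c>0$.*

The band $\mathcal B'$ need not be known to the statistician. Centering it at the true parameter yields part (i) of the next result.

**Corollary 2.2** *Suppose that Assumptions* A *and* B *hold and let $\theta_n\in\Theta_n$. Put*
$$R_n(\theta)=p^{\hat f}_{\theta A_n}\big/p^{\hat f}_{\theta_nA_n}-p^g_\theta\big/p^g_{\theta_n}.$$
*Then the following holds under $\theta_n$.*

(i) *If $\sum_td^2(T_t(\theta_n),T_t(\theta_n'))=O_P(1)$ for a nonrandom sequence $\theta_n'$, then $R_n(\theta_n')\xrightarrow{P}0$.*

(ii) *If Assumption* C *holds, $K_n=n^{o(1)}$, and $\Gamma_n$ are nonrandom measures of total mass at most $n^{o(1)}$, then $\int|R_n(\theta)|1_{\{\theta\in\mathcal B\}}\,d\Gamma_n(\theta)\xrightarrow{P}0$.*

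**I.** The condition in (i) holds for the $n^{-1/2}$-alternatives of DK(1997). It also allows the information to be random, not to converge, or to sit in a few observations. In (ii) one may take Lebesgue measure on a ball of radius $\log n$ in any finite dimensional local coordinates. Integrals of this kind determine Bayes and Pitman estimators [cf. Ibragimov and Has'minskii (1981)].

**II.** The map $A_n$ is unknown, but it acts on $\eta$ only. This corresponds to the observation of DK(1997) that $\nu$ can be adaptively estimable when $\eta$ is unknown, and fail to be so when $\eta$ is known.

**III.** The idea of the proof is as follows. For $f$ near $g$, the ratio $p^g_\theta/p^f_\theta$ may be very far from one. We compensate by $H=\prod_t(g/f)(\hat\varepsilon_t)$, which is free of $\theta$. Since the forecasts are predictable, $Hp^f_\theta$ is a product of transition kernels. If $E\psi_f(\varepsilon)=0$, the $t$-th kernel has mass $1+o(w_t^2)$ and lies at Hellinger distance $o(w_t)$ from the true one. These errors can be summed whatever the dynamics.

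## 3 Adaptive Estimators.

We now remove $A_n$ by integration. Let $\Theta_n=N_n\times\mathcal H$ and fix a Lebesgue probability density $\pi$ on $\mathcal H\subset\mathbb A$. With $g$ known, the integrated likelihood of $\nu$ is
$$\bar p^{\,g}_\nu=\int p^g_{\nu,\eta}\,\pi(\eta)\,d\eta .$$
Let $\mathcal B^+$ be the band with centers $B_t$ and radii $w_t+\tau\log n$. Our substitute for $\bar p^{\,g}_\nu$ is the statistic
$$\hat L(\nu)=\int p^{\hat f}_{\nu,\eta}\,1_{\{(\nu,\eta)\in\mathcal B^+\}}\,\pi(\eta)\,d\eta. \tag{3.1}$$
For a prior $\Pi$ on $N_n$, let $\Pi^g$ and $\hat\Pi$ be the probability measures proportional to $\bar p^{\,g}_\nu\,d\Pi$ and $\hat L(\nu)\,d\Pi$. If the normalization is impossible, use $\Pi$ itself.

**Theorem 3.1** *Suppose that Assumptions* A–C *hold with $K_n=n^{o(1)}$. There are functions $H_n(y,V)\ge0$, free of $\nu$, such that*
$$\sup_{\nu\in N_n}E_V\int\big|\bar p^{\,g}_\nu-H_n\hat L(\nu)\big|\,dy\to0. \tag{3.2}$$
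*Moreover, if $E_\Pi$ denotes expectation with $(\nu,\eta)$ drawn from $\Pi\times\pi$, then*
$$\sup_\Pi E_\Pi\|\hat\Pi-\Pi^g\|_1\to0. \tag{3.3}$$

Relation (3.2) is an approximate Neyman factorization. It says that the function $\hat L$, computed without $g$, is asymptotically sufficient for $\nu$ in the integrated model with $g$ known, and that it may be used as the likelihood of that model.

**Corollary 3.2 (Adaptivity)** *Under the assumptions of Theorem* 3.1*, consider any priors $\Pi_n$ on $N_n$ and any decision problems for $\nu$ with losses in $[0,1]$. Let a procedure minimize the expected loss under $\hat\Pi_n$ up to $o(1)$. Then its risk, averaged over $\Pi_n\times\pi$, exceeds the smallest average risk attainable with $g$ known by $o(1)$.*

Priors and losses may depend on $n$ in any way. The corollary therefore covers estimation at whatever rate the model permits, as well as testing and model selection. The prior may concentrate at, or drift towards, a singular point of the model. The same $\hat L$ serves for all these problems.

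## 4 ARMA-GARCH and Other Examples.

It remains to find bands. They exist whenever conditional location and squared scale are nearly linear in a moderate number of observable quantities. No nondegeneracy of these quantities is required, and the coefficients may depend on $\nu$ in any manner.

**ASSUMPTION D** The parameter $\eta$ lies in a known compact set $\mathcal H$. There are known $p_n\ge1$ and $\Lambda_n\ge n$, and observable predictable $k_t>0$ and $x_t\in\mathbb R^{p_n}$ with $|x_t|\le\Lambda_n$, such that the following event has probability tending to one uniformly on $\Theta_n$. For some $b_1,b_2\in\mathbb R^{p_n}$ of norm at most $\Lambda_n$ and all $t\le n$,
$$s_t\ge k_t/\Lambda_n,\qquad |m_t-k_tb_1^\top x_t|\le s_t/n,\qquad |s_t^2-k_t^2b_2^\top x_t|\le s_t^2/n, \tag{4.1}$$
where $m_t$ and $s_t$ are evaluated at the true $\nu$.

**Theorem 4.1** *Under Assumptions* A *and* D *there is a band of size $(p_n\log\Lambda_n)^9$, not depending on $\theta$ or $g$, with $\sup_{\Theta_n}P_\theta(\theta\notin\mathcal B)\to0$. In particular, if $p_n\log\Lambda_n=n^{o(1)}$, then Assumption* B *holds with $K_n=n^{o(1)}$.*

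For instance, this applies to regressions and autoregressions with ARCH errors and $n^{o(1)}$ arbitrarily collinear regressors, as long as data, regressors, and coefficients are polynomially bounded and $s_t\ge1$.

Now consider the model named in the conclusions of DK(1997),
$$y_t=\phi_0+\sum_{i=1}^p\phi_iy_{t-i}+\sum_{i=1}^q\vartheta_iz_{t-i}+z_t,\qquad z_t=h_t^{1/2}\xi_t,\qquad h_{t+1}=1+\beta h_t+\alpha z_t^2, \tag{4.2}$$
with $\xi_t=\mu+\sigma\varepsilon_t$. The parameter $\nu$ consists of the coefficients and the unobserved starting values $y_0,\ldots,y_{1-p}$, $z_0,\ldots,z_{1-q}$, and $h_1\ge1$. Put $\gamma(\theta)=E\log(\beta+\alpha\xi^2)$. The GARCH equation has a stationary solution if $\gamma<0$ and is explosive if $\gamma>0$.

**Theorem 4.2** *Let Assumption* A *hold and let $|\varepsilon|$ have a moment of some positive order. Let $\Theta_n=N\times\mathcal H$ be a fixed compact set, at each point of which*

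(a) *$\alpha\ge0$, $0\le\beta<1$, and $1+\sum\vartheta_ix^i$ has no zeros in the closed unit disc;*

(b) *$1-\sum_{i\ge1}\phi_ix^i$ has no zeros in the open unit disc, and none on the unit circle if $\gamma(\theta)=0$.*

*Then model* (4.2) *satisfies Assumption* B *with $K_n$ bounded by a power of $\log n$. Hence Theorem* 2.1 *and Corollary* 2.2(i) *apply. Under Assumption* C*, so do Corollary* 2.2(ii)*, Theorem* 3.1*, and Corollary* 3.2*.*

Cauchy innovations, skewness, common roots, and the value $\alpha=0$ are all admitted, separately or together. The limit experiments at such points need not be determined.

## 5 Conclusions.

In location-scale time-series with a free location and scale for the innovations, adaptivity follows from the possibility of accurate forecasting. It does not depend on the local form of the likelihood. For ARMA-GARCH this confirms the expectation of DK(1997), in the sense of Corollaries 2.2 and 3.2, well outside the range of LAN.

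The results have limits. Theorem 2.1 and Corollary 2.2 hold at every parameter value, and (3.2) at every $\nu$, but (3.3) and Corollary 3.2 concern averages over priors. We do not claim that the two posteriors merge under every fixed parameter. The global results use Assumption C, and Theorem 4.2 uses a fractional moment, neither of which is needed in the stationary GARCH model of DK(1997). We have not constructed bands for explosive autoregressions or for breaks at unknown dates. Finally, the exponents were chosen to keep the proofs short, and the construction is not tuned for practical sample sizes.

## A Appendix.

Throughout, $n$ is large. Positive constants $C$ and $c$ depend only on $g$ and, in the proofs for Section 4, on the compact parameter sets. The symbol $\zeta_n$ denotes a generic sequence, depending only on $g$, that tends to zero and is $O(n^{-c})$ under Assumption C.

We start with some facts about $\mathbb A$. Along a path $a_s=(\mu_s,\sigma_s)$, the point $x_s=a_s^{-1}x$ has velocity $-(\dot\mu_s+\dot\sigma_sx_s)/\sigma_s$. By Cauchy-Schwarz, $u(x_s)$ moves no faster than $a_s$. Since $|a^{-1}|=|a|$,
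$$|u(a(x))-u(x)|\le|a|. \tag{A.1}$$

For $a=(\mu,\sigma)$ and locally absolutely continuous $h$, put
$$U_ah(x)=\sigma^{-1/2}h(a^{-1}x),\qquad Dh=-(h',\,xh'+h/2)^\top .$$
The $U_a$ form a unitary representation on $L_2$. We have $2D\sqrt f=\psi_f\sqrt f$. Under Assumption A, $r$ is locally absolutely continuous and $Dr\in L_2$ [see Hájek and Šidák (1967)].

For $v\in\mathbb R^2$, the subgroup $\exp(sv)=(v_1\int_0^se^{tv_2}dt,\ e^{sv_2})$ has speed $|v|$. Every $a$ with $|a|\le1$ equals $\exp v$ with $|v|\le C|a|$. If $Dh\in L_2$, then, even when $h\notin L_2$,
$$U_{\exp v}h-h=\int_0^1U_{\exp sv}(v^\top Dh)\,ds,\qquad \|U_{\exp v}h-h\|\le|v|\,\|Dh\|. \tag{A.2}$$
Hence $\|U_ar-r\|\le C|a|$ for all $a$, and $\langle r,Dr\rangle=0$ by unitarity. The matrix $I=4\int Dr\,Dr^\top$ is nonsingular, since otherwise $g$ would be invariant under a subgroup $\exp(sv)$ with $v\neq0$.

With $S(u)=(1/\cosh u,\tanh u)^\top$, a direct calculation gives
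$$\widetilde{Dh}=-(S\tilde h'+S'\tilde h/2),\qquad \|Dh\|^2=\|\tilde h'\|^2+\tfrac14\|\tilde h/\cosh\|^2. \tag{A.3}$$
In particular $\tilde r$ is bounded and Hölder continuous of order $1/2$. Writing $\tilde r'=(\tilde r'-\varphi)+\varphi$ and integrating by parts, we obtain
$$|\langle k',\tilde r'\rangle|\le C\,\Omega(z)\qquad\text{if }\|k'\|\le C,\ \sup|k|\le Cz. \tag{A.4}$$

We also need
$$\omega(w):=\sup_{|a|\le w}\|U_aDr-Dr\|\le C\,\Omega(\sqrt w),\qquad 0<w\le1. \tag{A.5}$$
Indeed, $\widetilde{U_ah}=(\tilde h\circ\Phi)\sqrt{\Phi'}$ with $\Phi=u\circ a^{-1}\circ\sinh$. By (A.1), $\Phi$ moves points by at most $|a|$. As $\Phi'=\cosh/(\sigma\cosh\Phi)$, also $|\log\Phi'|\le2|a|$. Bounding increments by local variations gives $\|\tilde h\circ\Phi-\tilde h\|^2\le2|a|\,\mathrm{TV}(\tilde h)^2$. So $\|U_ah-h\|\le C\sqrt w\{\|h\|+\mathrm{TV}(\tilde h)\}$. Apply this to $\tilde h=-(S\varphi+S'\tilde r/2)$. This function is at distance $\|\tilde r'-\varphi\|$ from $\widetilde{Dr}$ and has variation at most $C\{1+\mathrm{TV}(\varphi)\}$. This proves (A.5).

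The first proposition is the factorization for a nonrandom approximation of $g$.

**Proposition A.1** *Let Assumption* A *hold. Let $\rho>0$ be locally absolutely continuous, and put $f=\rho^2$ and $\kappa=r/\rho$. Suppose that*
$$\kappa\le2,\qquad E\psi_f(\varepsilon)=0, \tag{A.6}$$
$$\|D(\rho-r)\|+\|(1-\kappa)Dr\|+\|(\rho-r)1_{\{|u|\le3/\delta\}}\|+\|r1_{\{|u|>1/\delta\}}\|\le\zeta, \tag{A.7}$$
*where $\delta\le\zeta\le c$. Put $e=\zeta^{1/3}+\omega(C\zeta^{1/3})$. For every band $\mathcal B'$ of size $K'\in[1,1/e]$ there is an $H\ge0$ such that, for all $\theta$,*
$$\int|p^g_\theta-Hp^f_\theta|\,1_{\{\theta\in\mathcal B'\}}\,dy\le CeK'.$$

PROOF: In this proof $(B_t,w_t)$ denotes $\mathcal B'$. Define $H=\prod_tH_t(B_t^{-1}y_t)$, where
$$H_t=\kappa^2\ \text{ if }w_t\le\zeta^{1/3},\qquad H_t=1_{\{|u|\le2/\delta\}}\ \text{ otherwise.}$$
Fix $\theta$ and the past, and put $a=B_t^{-1}T_t(\theta)$. As densities in $x=B_t^{-1}y_t$, the $t$-th factors of $p^g_\theta$ and $Hp^f_\theta$ are $(U_ar)^2$ and $q_t=H_t(U_a\rho)^2$. We claim that $|a|\le w_t$ implies
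$$\|\sqrt{q_t}-U_ar\|\le Cew_t,\qquad \Big|\int q_t-1\Big|\le Cew_t^2\wedge\tfrac12. \tag{A.8}$$

First let $w_t>\zeta^{1/3}$. Since $|a|\le\sqrt{K'}\le1/\delta$, relations (A.1) and (A.7) give
$$\|\sqrt{q_t}-U_ar\|=\|\rho1_{\{|u\circ a|\le2/\delta\}}-r\|\le\zeta .$$
Hence $|\int q_t-1|\le3\zeta$. As $\zeta\le e(w_t\wedge w_t^2)$, (A.8) follows.

Next let $w_t\le\zeta^{1/3}$. Write $a=\exp v$, $\Delta=U_a\rho-\rho$, and $\Delta_0=U_ar-r$. Then $\sqrt{q_t}=r+\kappa\Delta$, and
$$\sqrt{q_t}-U_ar=\kappa\Delta-\Delta_0=\kappa(\Delta-\Delta_0)-(1-\kappa)\Delta_0 .$$
By (A.2), $\|\Delta-\Delta_0\|\le\zeta|v|$ and $\|\Delta_0-v^\top Dr\|\le|v|\omega(|v|)$. With (A.7) this gives the first bound in (A.8). Since $\|r+\Delta_0\|=1$,
$$\int q_t-1=2\{\langle\kappa r,\Delta\rangle-\langle r,\Delta_0\rangle\}+\{\|\kappa\Delta\|^2-\|\Delta_0\|^2\}.$$
By the bound just proved, the second bracket is at most $Ce|v|^2$ in modulus. For the first, consider the bilinear form
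$$b(h,k)=\int_0^1\langle U_{\exp(-sv)}h-h,\ v^\top Dk\rangle\,ds,\qquad |b(h,k)|\le|v|^2\|Dh\|\,\|Dk\|.$$
We have $\langle\kappa r,D\rho\rangle=\frac12E\psi_f(\varepsilon)=0$ and $\langle r,Dr\rangle=0$. So, by (A.2), the first bracket equals
$$b(\kappa r,\rho)-b(r,r)=b(\kappa r-r,\rho)+b(r,\rho-r).$$
Differentiating $\kappa r=r^2/\rho$ gives
$$D(\kappa r-r)=-(1-\kappa)^2Dr-\kappa^2D(\rho-r),$$
which has norm at most $C\zeta$. This completes the proof of (A.8).

Let $Q$ be the probability density on $\mathbb R^n$ whose $t$-th conditional density, in the variable $x$, is $q_t/\int q_t$ if $|a|\le w_t$ and $(U_ar)^2$ otherwise. By (A.8), its Hellinger affinity with the true conditional density is at least $1-Ce^2w_t^2$. By backward induction, the affinity of the two conditional laws of $(y_t,\ldots,y_n)$ is at least $1-Ce^2(K'-\sum_{s<t}w_s^2)$. Hence $\int|Q-p^g_\theta|\le Ce\sqrt{K'}$.

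On $\{\theta\in\mathcal B'\}$ we have $Hp^f_\theta=Q\prod_t\int q_t$. By (A.8) and $eK'\le1$, the product differs from one by at most $CeK'$. □

The second proposition shows that, given $V$, the estimator $\hat f$ coincides with a suitable nonrandom function with high probability.

**Proposition A.2** *Let Assumptions* A *and* B *hold. For each value of $V$ there are a nonrandom function $f_1$ and a nonrandom $A_n$, both free of $\theta$, with $|A_n|\le C\tau$ and $\sup_{\Theta_n}P_\theta(\hat f\ne f_1)\to0$. The function $\rho=U_{A_n}\sqrt{f_1}$ satisfies* (A.6) *and* (A.7) *with $\zeta=\zeta_n$.*

PROOF: Condition (A.7) with $\zeta=\zeta_n$ follows from
$$r\le2\rho,\qquad|\tilde\rho-\tilde r|\le3\delta+\zeta_n\tilde r,\qquad\|D(\rho-r)\|\le\zeta_n. \tag{A.9}$$
Only the second term of (A.7) needs an argument. Where $\tilde r\ge\sqrt\delta$ we have $|1-\kappa|\le6\sqrt\delta+2\zeta_n$. Elsewhere $|1-\kappa|\le1$, and by (A.3) and (A.4) the integral of $|Dr|^2$ over that set is at most
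$$\langle(\tilde r\wedge\sqrt\delta)',\tilde r'\rangle+C\delta\le C\,\Omega(\sqrt\delta).$$
Since $r\psi_f=2\kappa D\rho$, (A.9) also implies
$$\|r\psi_f-2Dr\|\le\zeta_n,\qquad|E\psi_f(\varepsilon)|\le\zeta_n. \tag{A.10}$$
Note that $n=\delta^{-60}$ and $K_n\le\delta^{-2}$, so that $\tau\le\delta^{28}$.

*Step 1: the population histogram.* Define $c_k$ and $f_0=\rho_0^2$ like $\hat c_k$ and $\hat f_0$, with the true bin probabilities $p_k$ in place of $\hat p_k$. Each $c_k$ is a value of $\tilde r$ on the $k$-th bin. Therefore
$$\tilde\rho_0\ge\delta,\qquad-C\delta^{3/2}\le\tilde\rho_0-\tilde r\le2\delta,\qquad|\tilde\rho_0'/\tilde\rho_0|\le C\delta^{-4}.$$
In particular $|\psi_{f_0}|\le C\delta^{-4}$. The triangle inequality in $L_2$ of each bin gives
$$\delta^{-3}\sum_k(c_{k+1}-c_k)^2\le\delta^{-6}\|\tilde r(\cdot+\delta^3)-\tilde r\|^2\le\|\tilde r'\|^2 .$$
Taking the maximum with $\delta$ does not increase the left side. The set $J=\{k:c_k>\delta/2\}$ has at most $4\delta^{-5}$ elements. The rounding errors lie in $[0,\delta^6]$ and are constant outside $J$. Hence $\|\tilde\rho_0'\|\le\|\tilde r'\|+3\delta^2$. By (A.4),
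$$\|\tilde\rho_0'-\tilde r'\|^2=\|\tilde\rho_0'\|^2-\|\tilde r'\|^2-2\langle\tilde\rho_0'-\tilde r',\tilde r'\rangle\le C\,\Omega(\delta).$$
So $\rho_0$ satisfies (A.9). The first two conditions of (A.9) also hold for any $\rho$ with $|\log(\rho/\rho_0)|\le\zeta_n$.

*Step 2: the population centering.* With $\chi^\perp=(-\chi_2,\chi_1)^\top$ one checks that $M=\{(1,0)^\top+\chi^\perp\}\chi^{\perp\top}$ and $|M|=2/\cosh u$. By Assumption A, $EM(\varepsilon)=E\chi^\perp\chi^{\perp\top}$, which is positive definite.

Let $\lambda^*=(EM)^{-1}E\psi_{f_0}$, and let $\lambda$ be its upward rounding to $\tau(\mathbb Z+V_2)$. By (A.10), $|\lambda|\le\zeta_n$. Put $f_1=\rho_1^2=f_0\exp(\lambda^\top\chi)$. Then
$$D\rho_1=e^{\lambda^\top\chi/2}(D\rho_0-\rho_0M\lambda/2),\qquad\|\rho_0M\|\le C .$$
So $\rho_1$ satisfies (A.9). Moreover $|\psi_{f_1}|\le C\delta^{-4}$ and $|E\psi_{f_1}|=|(EM)(\lambda^*-\lambda)|\le C\tau$.

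*Step 3: the map $A_n$.* Put $F(v)=\int\psi_{f_1}(U_{\exp v}r)^2$, a continuous function. With $\Delta_0=U_{\exp v}r-r$,
$$F(v)=F(0)+2\langle r\psi_{f_1},\Delta_0\rangle+\int\psi_{f_1}\Delta_0^2 .$$
By (A.2), (A.5), and (A.10), $|F(v)-F(0)-Iv|\le\zeta_n|v|$ for $|v|\le\delta^5$. So $v\mapsto v-I^{-1}F(v)$ maps a closed ball of radius $C\tau$ into itself. By Brouwer's theorem $F$ has a zero $v$ there. Take the lexicographically smallest one, and put $A_n=\exp(-v)$. Then $E\psi_{f_1}(A_n^{-1}\varepsilon)=0$.

Let $\rho=U_{A_n}\rho_1$. For $a=(\mu,\sigma)$ we have
$$DU_ah=\begin{pmatrix}1/\sigma&0\\ \mu/\sigma&1\end{pmatrix}U_aDh .$$
This shows that $E\psi_{\rho^2}(\varepsilon)=0$ and that
$$\|D(\rho-r)\|\le C\tau+\|D(\rho_1-r)\|+\omega(C\tau)\le\zeta_n .$$
Finally $|\log(\rho/\rho_1)|\le C\delta^{-4}\tau$ by (A.1). Thus $\rho$ satisfies (A.9), and hence (A.6) and (A.7).

*Step 4: the event $\hat f=f_1$.* Let $a_t=B_t^{-1}T_t(\theta)$ if $d(B_t,T_t(\theta))\le w_t$, and $a_t=\mathrm{id}$ otherwise. On $\{\theta\in\mathcal B\}$ we have $\hat\varepsilon_t=a_t(\varepsilon_t)$ for all $t$. So we may assume that $\hat\varepsilon_t$ has conditional density $(U_{a_t}r)^2$, where $\|U_{a_t}r-r\|\le Cw_t$.

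Split $(\hat p_k-p_k)_k$ into a martingale average and a predictable average. The first has expected squared $\ell_2$-norm at most $1/n$. The second has $\ell_1$-norm at most $Cn^{-1}\sum w_t\le C(K_n/n)^{1/2}$. Therefore
$$E\sup_k|\hat c_k-c_k|\le C\delta^{-3/2}(K_n/n)^{1/4}\le C\delta^{13}.$$
With probability at least $1-C\delta$ the supremum is at most $\delta^{12}$. In that case $\hat c_k\vee\delta=c_k\vee\delta$ outside $J$. For $k\in J$, the independent random grid separates the two numbers with probability at most $\delta^6$. Hence $P(\hat f_0\ne f_0)\le C\delta$.

Now fix $V_1$ and let $k(\cdot)$ be an entry of $\psi_{f_0}$ or $M$. Then $\|kr\|\le C$ and $|k|\le C\delta^{-4}$. The conditional mean of $k(\hat\varepsilon_t)$ is within $C(w_t+\delta^{-4}w_t^2)$ of $Ek(\varepsilon)$. Its conditional second moment is at most $C(1+\delta^{-8}w_t^2)$. Thus
$$E\Big|n^{-1}\sum_tk(\hat\varepsilon_t)-Ek(\varepsilon)\Big|\le C(K_n/n)^{1/2}=C\tau/\log n .$$
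On $\{\hat f_0=f_0\}$ the unrounded version of $\hat\lambda$ is therefore $\lambda^*+o_P(\tau)$, uniformly in $\theta$ and $V_1$. As $V_2$ is independent, $\hat\lambda=\lambda$ with probability tending to one. □

PROOF OF THEOREM 2.1: Let $E_n=\{\hat f=f_1\}$. On this set $p^{\hat f}_{\theta A_n}=p^f_\theta$ for all $\theta$, where $f=(U_{A_n}\sqrt{f_1})^2$. Apply Proposition A.1 with $\zeta=\zeta_n\vee\delta$, and take $e_n=Ce$ with $C\ge1$. The statements about $e_n$ follow from (A.5). □

PROOF OF COROLLARY 2.2: For (i), let $\mathcal B'$ have centers $T_t(\theta_n)$ and radii $d(T_t(\theta_n),T_t(\theta_n'))$. Replace the radii by zero from the time their sum of squares would exceed a constant $K'$. Then $\theta_n\in\mathcal B'$ always, and $\limsup P_{\theta_n}(\theta_n'\notin\mathcal B')$ is arbitrarily small for $K'$ large. Let $\Gamma_n$ be the unit mass at $\theta_n'$. For (ii), take $\mathcal B'=\mathcal B$.

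Put $X_\theta=Hp^{\hat f}_{\theta A_n}/p^g_{\theta_n}$ and $L_\theta=p^g_\theta/p^g_{\theta_n}$. Under $\theta_n$ we have $EL_\theta\le1$ and, by (2.2),
$$E\,|X_\theta-L_\theta|\,1_{E_n}1_{\{\theta\in\mathcal B'\}}\le e_nK' .$$
In particular $X_{\theta_n}=1+O_P(e_nK')$. Both assertions follow by integrating
$$|R_n(\theta)|\le\{|X_\theta-L_\theta|+L_\theta|X_{\theta_n}-1|\}/X_{\theta_n}$$
over $\theta\in\mathcal B'$ with respect to $\Gamma_n$. □

PROOF OF THEOREM 3.1 AND COROLLARY 3.2: Apply Theorem 2.1 to the band $\mathcal B'$ with centers $B_t$ and radii $w_t+2\tau\log n$. It has size $K'=10K_n\log^4n$, and $e_nK'\to0$. Since $|A_n|\le\tau\log n$,
$$\theta\in\mathcal B\ \Rightarrow\ \theta A_n\in\mathcal B^+\ \Rightarrow\ \theta\in\mathcal B'.$$
Put $H_n=H1_{E_n}$ and $G_\theta=H_np^{\hat f}_{\theta A_n}1_{\{\theta A_n\in\mathcal B^+\}}$. By (2.2), for all $\theta\in N\times\mathbb A$ we have $\int G_\theta\,dy\le2$ and
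$$\int|p^g_\theta-G_\theta|\,dy\le e_nK'+P_\theta(y\notin E_n\mid V)+P_\theta(\theta\notin\mathcal B).$$

Let $\pi_n$ be the density of $\eta\circ A_n^{-1}$ when $\eta$ has density $\pi$. Then $H_n\hat L(\nu)=\int G_{\nu,\eta}\pi_n(\eta)\,d\eta$. The map $\eta\mapsto\eta\circ A_n^{-1}$ is linear in $(\mu,\sigma)$ and tends to the identity. So $\|\pi_n-\pi\|_1\to0$, uniformly in $V$. The integral in (3.2) is at most
$$2\|\pi_n-\pi\|_1+\iint|p^g_{\nu,\eta}-G_{\nu,\eta}|\,dy\,\pi(\eta)\,d\eta ,$$
and (3.2) follows.

Normalizing the two functions of $\nu$ gives
$$\|\hat\Pi-\Pi^g\|_1\int\bar p^{\,g}_\nu\,d\Pi\le2\int|\bar p^{\,g}_\nu-H_n\hat L(\nu)|\,d\Pi .$$
This also holds, trivially, if $H_n\hat L$ cannot be normalized. Integration over $y$ and $V$ yields (3.3).

For losses in $[0,1]$, the expected losses of any action under $\hat\Pi$ and $\Pi^g$ differ by at most $\frac12\|\hat\Pi-\Pi^g\|_1$. The excess risk in Corollary 3.2 is therefore at most $E_\Pi\|\hat\Pi-\Pi^g\|_1+o(1)$. □

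PROOF OF THEOREM 4.1: Write $p=p_n$, $\Lambda=\Lambda_n$, and $\ell=p\log\Lambda\ge\log n$. Dividing all quantities at time $t$ by $k_t$ changes neither distances nor likelihood ratios. So we take $k_t=1$.

*Step 1: construction.* A candidate $j=(b_1,b_2,\mu,\sigma)$ consists of two points of a $\Lambda^{-4}$-net of the ball of radius $\Lambda$ and a point of an $n^{-1}$-net of $\mathcal H$. There are at most $e^{C\ell}$ candidates. Define $T^j_t$ as in (2.1), with $b_1^\top x_t$ and $(b_2^\top x_t\vee\Lambda^{-3})^{1/2}$ in place of $m_t$ and $s_t$. Then $|T^j_t|\le C\ell$. On the event (4.1), some candidate $j_0=(b_1^0,b_2^0,\mu_0,\sigma_0)$ satisfies, for all $t$,
$$d(T^{j_0}_t,T_t(\theta))\le C/n,\qquad s_{0t}^2:=b_2^{0\top}x_t\ge\Lambda^{-2}/2 .$$

Let $\mathcal V_t$ be the set of candidates whose Cauchy log-likelihood for $y_1,\ldots,y_{t-1}$ is within $\ell^3$ of the largest. Let $B_t=T^j_t$ for the first $j\in\mathcal V_t$, and put
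$$w_t=n^{-1/2}+\operatorname{diam}\{T^j_t:j\in\mathcal V_t\}.$$
Replace the radii by zero from the time $\sum w_t^2$ would exceed $\ell^9$. It suffices to show that, with probability tending to one, $j_0\in\mathcal V_t$ for all $t$ and no replacement occurs.

*Step 2: the Cauchy likelihood.* Let $a=(\mu,\sigma)$ and $d=|a|$. Using $\cosh d=(1+\mu^2+\sigma^2)/(2\sigma)$, one finds that the log-ratio of the standard Cauchy density to its image under $a$ is
$$\log\frac{(x-\mu)^2+\sigma^2}{\sigma(1+x^2)}=\log(\cosh d-X\sinh d),$$
where $X$ is the inner product of $\chi(x)$ with a unit vector depending on $a$. The right side is at most $d$ in modulus. As a function of $d$, it has derivative $-X$ at zero and second derivative at least $(1-X^2)e^{-2d}$. At $x=\varepsilon$ we have $EX=0$ and $E(1-X^2)\ge c$, uniformly in the unit vector. So its expectation is at least $c(d^2\wedge d)$.

Let $d_{jt}=d(T^j_t,T_t(\theta))$, and let $Z_{jt}$ be the Cauchy log-likelihood ratio of $T^j_t$ to $T_t(\theta)$ at $y_t$. Set both to zero if $d_{jt}>C\ell$. This modification is predictable and does not occur on the event (4.1). Then $|Z_{jt}|\le d_{jt}$, and the conditional mean of $Z_{jt}$ is at most $-cd_{jt}^2/\ell$. By Hoeffding's lemma,
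$$\exp\Big\{\frac c\ell\sum_{s\le t}\Big(Z_{js}+\frac c{2\ell}d_{js}^2\Big)\Big\}$$
is a supermartingale. By the maximal inequality and a union bound, with probability at least $1-e^{-\ell}$,
$$\sum_{s\le t}Z_{js}\le C\ell^2-\frac c{2\ell}\sum_{s\le t}d_{js}^2\qquad\text{for all }j,t .$$
We work on this event and on (4.1). Since $\sum_s|Z_{j_0s}|\le C$, we obtain $j_0\in\mathcal V_t$ for all $t$, and
$$\sum_{s<t}d^2(T^j_s,T^{j_0}_s)\le C\ell^4,\qquad j\in\mathcal V_t. \tag{A.11}$$

*Step 3: linearization.* For a candidate $j$ put
$$v_1=\frac{(b_1-b_1^0)^\top x_t}{\sigma_0s_{0t}}+\frac\mu\sigma-\frac{\mu_0}{\sigma_0},\qquad v_2=\frac{(\sigma^2b_2-\sigma_0^2b_2^0)^\top x_t}{\sigma_0^2s_{0t}^2}.$$
We may write $(v_1,v_2)^\top=X_t\Delta^j$ with $\Delta^j\in\mathbb R^{2p+1}$ and $|\Delta^j|\le1$. The matrix $X_t$ is free of $j$ and has norm at most $\Lambda^C$. If $b_2^\top x_t\ge\Lambda^{-3}$, then
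$$(T^{j_0}_t)^{-1}T^j_t=\Big(v_1+\frac\mu\sigma\big(\sqrt{1+v_2}-1\big),\ \sqrt{1+v_2}\Big).$$
Otherwise both $|v_2|$ and $d(T^j_t,T^{j_0}_t)$ exceed $1/2$. In either case $d(T^j_t,T^{j_0}_t)\wedge1$ and $|X_t\Delta^j|\wedge1$ agree up to constant factors.

Let $\Delta_t$ belong to the candidate in $\mathcal V_t$ that is farthest from $j_0$ at time $t$. By (A.11) and $|T^j_t|\le C\ell$,
$$\sum_{s<t}|X_s\Delta_t|^2\wedge1\le C\ell^4,\qquad w_t\le n^{-1/2}+C\ell\,(|X_t\Delta_t|\wedge1). \tag{A.12}$$

*Step 4: counting.* Fix $\iota\in[n^{-1/2},1)$ and take $\lfloor C\ell^4/\iota^2\rfloor+1$ empty boxes. Go through the times $t$ with $|X_t\Delta_t|>\iota$ in order. By (A.12), some box has current content $\mathcal S$ with $\sum_{s\in\mathcal S}|X_s\Delta_t|^2\wedge1<\iota^2$. Put $t$ in that box.

No term of this sum is truncated. So $G=\iota^2\mathrm{Id}+\sum_{s\in\mathcal S}X_s^\top X_s$ satisfies $\Delta_t^\top G\Delta_t\le2\iota^2$. Adding $t$ therefore multiplies $\det G$ by at least $1+|X_t\Delta_t|^2/(\Delta_t^\top G\Delta_t)\ge3/2$. In total $\det G$ grows by a factor at most $\Lambda^{Cp}$, so each box receives at most $C\ell$ times. Hence
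$$\#\{t:|X_t\Delta_t|>\iota\}\le C\ell^5/\iota^2 .$$
Summing over dyadic $\iota$ gives $\sum_t|X_t\Delta_t|^2\wedge1\le C\ell^6$. By (A.12), $\sum w_t^2\le C\ell^8\le\ell^9$. □

PROOF OF THEOREM 4.2: We verify Assumption D with $s_t=h_t^{1/2}\ge1$ and $m_t=y_t-z_t$. Our choice of $k_t$ and $x_t$ will not depend on $\theta$. By compactness it suffices to work in a relative neighborhood of a point $\theta_0$ of the parameter set.

Choose $\lambda\in(0,1)$ such that, uniformly near $\theta_0$, $\beta\le\lambda$ and the power series coefficients of the inverse MA polynomial are $O(\lambda^j)$. If $\gamma(\theta_0)=0$, require the same of the inverse AR polynomial. Take $\varrho>0$ with $\lambda e^{2\varrho}<1$ if $\gamma(\theta_0)=0$, and $\varrho=0$ otherwise. We claim that, with probability tending to one uniformly near $\theta_0$,
$$|y_{t-j}|+|z_{t-j}|\le n^Ce^{\varrho j}s_t,\qquad1\le j<t\le n. \tag{A.13}$$

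Put $W_t=\beta+\alpha\xi_t^2$, so that $h_{t+1}=1+W_th_t$. If $\gamma(\theta_0)<0$, then $EW^\iota<1$ at $\theta_0$ for some small $\iota\in(0,1)$, and hence near $\theta_0$. It follows that $Eh_t^\iota\le Ct$, so $\max_th_t\le n^C$ with probability tending to one.

If $\gamma(\theta_0)\ge0$, then $\alpha+\beta>0$. As $g$ is bounded, $EW^{-\iota}$ is finite and continuous near $\theta_0$ for $\iota<1/4$. Its right derivative at $\iota=0$ is $-\gamma(\theta_0)<\varrho$. So $EW^{-\iota}\le e^{\iota\varrho}$ near $\theta_0$ for some small $\iota>0$. Since $h_{t-j}/h_t\le\prod_{i=1}^jW_{t-i}^{-1}$, Markov's inequality and a union bound over $t$ and $j$ apply.

In both cases we obtain $h_{t-j}\le n^Ce^{\varrho j}h_t$ for all $t$ and $j$. The fractional moment gives $\max_t|\xi_t|\le n^C$, which proves (A.13) for $z$. Furthermore $y_s=\sum_{i<s}\varpi_iz_{s-i}+O(n^C)$. Here $\varpi_i=O(\lambda^i)$ if $\gamma(\theta_0)=0$, and $\varpi_i=O((1+i)^p)$ in any case by (b). This proves (A.13) for $y$.

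Inverting the recursions gives, with $\pi_*$ bounded, $\pi_0=1$, and $\pi_j=O(\lambda^j)$,
$$z_t=\pi_*+\sum_{j=0}^{t-1}\pi_jy_{t-j}+O(\lambda^t),\qquad h_t=\frac1{1-\beta}+\alpha\sum_{i=1}^{t-1}\beta^{i-1}z_{t-i}^2+O(\lambda^t).$$
Let $L=\lceil\log^2n\rceil$ and $t>2L$. Drop the remainders and cut both sums at $L$. By (A.13), the error in $z_{t-i}$, $0\le i\le L$, is at most $n^Ce^{\varrho i}(\lambda e^\varrho)^Ls_t$. The resulting error in $h_t$ is at most $n^C(\lambda e^{2\varrho})^Lh_t$. So, to the accuracy required in (4.1), $m_t$ is affine and $h_t$ is quadratic in $y_{t-1},\ldots,y_{t-2L}$, with bounded coefficients that are free of $t$.

Put $k_t^2=1+\sum_{j=1}^{2L\wedge(t-1)}y_{t-j}^2$. For $t>2L$, let $x_t$ consist of the entries of $(1,y_{t-1},\ldots,y_{t-2L})/k_t$, all products of two such entries, and $2L$ zeros. For $t\le2L$, let $x_t$ be the $t$-th unit vector among the last $2L$ coordinates. At these early times $|m_t|\le Ck_t$ and $h_t\le Ck_t^2$, so both are represented exactly with bounded coefficients.

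By (A.13), $k_t\le\Lambda_ns_t$ for $\Lambda_n=\exp(\log^3n)$. Thus Assumption D holds with $p_n\log\Lambda_n=O(\log^7n)$, and Theorem 4.1 completes the proof. □

## References

ANDREWS, D.W.K. (2001), Testing when a parameter is on the boundary of the maintained hypothesis, *Econometrica*, **69**, 683–734.

ANDREWS, D.W.K., and CHENG, X. (2012), Estimation and inference with weak, semi-strong, and strong identification, *Econometrica*, **80**, 2153–2211.

BICKEL, P.J. (1982), On adaptive estimation, *Annals of Statistics*, **10**, 647–671.

BICKEL, P.J., and KLEIJN, B.J.K. (2012), The semiparametric Bernstein–von Mises theorem, *Annals of Statistics*, **40**, 206–237.

DAVIS, R.A., KNIGHT, K., and LIU, J. (1992), M-estimation for autoregressions with infinite variance, *Stochastic Processes and their Applications*, **40**, 145–180.

DAWID, A.P. (1984), Statistical theory: the prequential approach, *Journal of the Royal Statistical Society A*, **147**, 278–292.

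DOUADY, A., and EARLE, C.J. (1986), Conformally natural extension of homeomorphisms of the circle, *Acta Mathematica*, **157**, 23–48.

DROST, F.C., and KLAASSEN, C.A.J. (1997), Efficient estimation in semiparametric GARCH models, *Journal of Econometrics*, **81**, 193–221.

DROST, F.C., KLAASSEN, C.A.J., and WERKER, B.J.M. (1997), Adaptive estimation in time-series models, *Annals of Statistics*, **25**, 786–817.

FRANCQ, C., and ZAKOÏAN, J.-M. (2013), Inference in nonstationary asymmetric GARCH models, *Annals of Statistics*, **41**, 1970–1998.

HÁJEK, J., and ŠIDÁK, Z. (1967), *Theory of Rank Tests*, Academia, Prague.

IBRAGIMOV, I.A., and HAS'MINSKII, R.Z. (1981), *Statistical Estimation: Asymptotic Theory*, Springer, New York.

IMPAGLIAZZO, R., LEI, R., PITASSI, T., and SORRELL, J. (2022), Reproducibility in learning, *Proceedings of the 54th ACM Symposium on Theory of Computing*, 818–831.

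JANSSON, M. (2008), Semiparametric power envelopes for tests of the unit root hypothesis, *Econometrica*, **76**, 1103–1142.

JEGANATHAN, P. (1995), Some aspects of asymptotic theory with applications to time series models, *Econometric Theory*, **11**, 818–887.

KLEIJN, B., and KNAPIK, B. (2012), Semiparametric posterior limits under local asymptotic exponentiality, arXiv:1210.6204.

KOUL, H.L., and SCHICK, A. (1997), Efficient estimation in nonlinear autoregressive time-series models, *Bernoulli*, **3**, 247–277.

KREISS, J.-P. (1987), On adaptive estimation in stationary ARMA processes, *Annals of Statistics*, **15**, 112–133.

LEE, A. (2024), Locally regular and efficient tests in non-regular semiparametric models, arXiv:2403.05999.

LING, S., and McALEER, M. (2003), On adaptive estimation in nonstationary ARMA models with GARCH errors, *Annals of Statistics*, **31**, 642–674.

LINTON, O. (1993), Adaptive estimation in ARCH models, *Econometric Theory*, **9**, 539–569.

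McCULLAGH, P. (1996), Möbius transformation and Cauchy parameter estimation, *Annals of Statistics*, **24**, 787–808.

RUSSO, D., and VAN ROY, B. (2013), Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems*, **26**.

STONE, C.J. (1975), Adaptive maximum likelihood estimators of a location parameter, *Annals of Statistics*, **3**, 267–284.

ZHOU, B., VAN DEN AKKER, R., and WERKER, B.J.M. (2019), Semiparametrically point-optimal hybrid rank tests for unit roots, *Annals of Statistics*, **47**, 2601–2638.

ZHU, K., and LING, S. (2011), Global self-weighted and local quasi-maximum exponential likelihood estimators for ARMA–GARCH/IGARCH models, *Annals of Statistics*, **39**, 2131–2163.
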